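# Competitive Scheduling of Batch Jobs on Heterogeneous NBU Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider jobs made of batches of unit-size tasks, served without preemption by parallel servers. Each server has its own known New-Better-than-Used (NBU) service time distribution. Sun, Koksal, and Shroff showed that the Fewest Unassigned Tasks first (FUT) policy is within an additive gap of the minimum mean average delay. That gap grows with the mean service time of the slowest server, and FUT can miss the optimum by any factor.

We give randomized online policies whose competitive ratios do not depend on the number of servers, their speeds, or their NBU distributions. The bounds hold for every finite job sequence and against every causal non-preemptive policy, even one that knows all future arrivals. For single-task jobs, the ratio is 4. For batch sizes between a known lower bound $\kappa$ and $k_{\max}$, it is $O(1+\log(k_{\max}/\kappa))$, which is an absolute constant when all batches have the same size. Without the NBU assumption no such bound exists, even for single-task jobs on two servers of equal mean. The main proof tool is a sample-path comparison with a copy of the competing schedule in which each server is delayed by its own lag.

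## I. Introduction

A large computing job is usually cut into short tasks that run in parallel, and it ends when its last task ends. The machines that run these tasks can differ widely in speed and variability. When a server is free, the scheduler must therefore decide which job to serve, and also whether to use that server at all. A slow server adds capacity, but one task placed on it can hold up a whole job.

Sun, Koksal, and Shroff [1] studied the first decision; see also [2]. They allowed arbitrary arrival times and batch sizes, and server-dependent NBU service times. They proved that the mean average delay of FUT exceeds the optimum by at most $(\ln\min\{k_{\max},m\}+1)/\mu_{\min}$ [1, Theorem 2]. Here $k_{\max}$ is the largest batch size, $m$ is the number of servers, and $\mu_{\min}$ is the smallest service rate.

The dependence on $\mu_{\min}$ is unavoidable for FUT. Let two single-task jobs arrive together at two servers with constant service times $1$ and $M\ge2$. Every work-conserving policy has average delay $(M+1)/2$, while the optimum is $3/2$.

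The second decision is the slow-server problem, which has mostly been studied for single-task jobs, Poisson arrivals, and exponential service. Lin and Kumar [3] proved that a threshold policy is optimal for two servers. Wang et al. [4] did so for one fast and two identical slow servers. Jali et al. [5] learn thresholds for more servers, with an approximate optimality guarantee for two.

For arbitrary arrivals, the closest results concern total flow time on related machines. Garg and Kumar [6], [7] gave an $O(\log^2P)$-competitive algorithm, where $P$ is the ratio of the largest to the smallest job size. An $O(\log P)$ ratio is reported in [8]. In that model processing times are known, preemption is allowed, and a job uses one machine at a time. Replacing random times by their means does not transfer these bounds. Near full load the fluctuations of service create the queue, and a batch job waits for the largest of many random times. We know of no earlier competitive ratio for average delay in the model of [1] that is uniform over heterogeneous servers.

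### A. Our Contributions

We address both decisions, without extra speed or extra servers. Our policies know the service time distributions but nothing about future jobs.

- For NBU servers and single-task jobs, a delayed last-come, first-served policy is 4-competitive for mean average delay (Theorem 1).
- For NBU servers and batch sizes at least a known $\kappa$, the Persistent Backlog policy is $O(1+\log(k_{\max}/\kappa))$-competitive (Theorem 2). The logarithm multiplies only the time that jobs spend in service under the competing policy. For equal batch sizes the ratio is constant (Corollary 1).
- For unrestricted service time distributions, no uniform ratio exists, even with two servers (Theorem 3).

Several ingredients come from earlier work. The coupling of a residual NBU service time with a fresh one is from [1, Lemma 2]. Waiting before using a slow machine is the idea of [6]. Size classes and comparisons of their backlogs go back to [9]. Matching the capacity in use to the backlog, and analyzing the difference of two backlogs, is modeled on speed scaling [10]. Keeping a reserve of untouched jobs follows [11], [12].

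### B. Organization of the Paper

Section II sets up the model, and Section III states the policies and theorems. Section IV proves the upper bounds, and Section V lists open questions. The longer arguments and the lower bound are in the appendices.

## II. Model and Formulation

### A. Notations and Definitions

We write $x^+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. For a distribution function $F$, let $\bar F=1-F$ and $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. State processes are right-continuous and vanish before time $0$. Integrals without limits are over all time.

### B. Queueing System Model

There are $m$ servers and finitely many jobs $1,\dots,n$. Job $i$ arrives at time $a_i$ with $k_i$ tasks, where $0\le a_1\le\dots\le a_n$. Any task can run on any server, and a server runs one task at a time. The job parameters $\mathcal I=\{n,(a_i,k_i)_{i=1}^n\}$ are arbitrary but fixed in advance. All expectations are for given $\mathcal I$.

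Service times are independent. Those of server $l$ are distributed as $X_l$, with distribution function $F_l$ and mean $s_l=1/\mu_l\in(0,\infty)$. The total rate of a set $G$ of servers is $\mu(G)$.

**Definition 1.** A distribution on $[0,\infty)$ is **NBU** if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$.

Except in Theorem 3, every $F_l$ is NBU. Then $X_l>0$ almost surely, and integrating the definition gives

$$\mathbb E[(X_l-x)^+]\le s_l\bar F_l(x),\qquad \mathbb E[X_l^2]\le 2s_l^2. \tag{1}$$

### C. Scheduling Policies

As in [1], $\Pi$ is the set of causal non-preemptive policies. Such a policy never interrupts a task, and it learns a service time only by watching the task run. It may idle servers, randomize, and know $\mathcal I$ in advance. A policy is **non-anticipative**, or online, if it has no information about future jobs.

**Definition 2.** The **clock** of server $l$ is a stationary renewal process on the real line with gaps distributed as $X_l$. Its points are called **ticks**, and different clocks are independent. A policy is **clocked** if it starts tasks on a server only at that server's ticks, and each such task ends at the next tick. Its decisions depend only on the past.

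To run a clocked policy, draw the first tick of server $l$ from the density $\mu_l\bar F_l$. At a tick, either start a task, whose completion is the next tick, or rest the server for an independent sample of $X_l$. Almost surely, ticks are distinct from one another and avoid any given countable set of times, such as the arrival times. We assume this throughout.

### D. Delay Metrics

Let $V_i$ be the time at which the last task of job $i$ starts, and let $C_i$ be the job's completion time. Its delay is $D_i=C_i-a_i$. Its **service span** $S_i\le D_i$ is the total time during which at least one of its tasks is in service. The averages over all jobs are $D_{\rm avg}$ and $S_{\rm avg}$.

A non-anticipative policy $P$ is **$c$-competitive** on a family of instances if $\mathbb E[D_{\rm avg}(P)]\le c\,\mathbb E[D_{\rm avg}(\pi)]$ for every $\mathcal I$ in the family and every $\pi\in\Pi$. It suffices to consider policies $\pi$ with finite mean delay.

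## III. Main Results

### A. Single-Task Jobs

Fix $\beta>0$. The **Delayed Last-Come, First-Served (DL)** policy is clocked. At a tick of server $l$, it starts the job of highest index among the waiting jobs that have waited at least $\beta s_l$. If there is no such job, the server rests.

**Theorem 1.** *If the service times are NBU and $k_i=1$ for all $i$, then for all $\pi\in\Pi$,*

$$\mathbb E[D_{\rm avg}({\rm DL})]\le\Big(1+\frac1\beta\Big)\mathbb E[D_{\rm avg}(\pi)]+(1+\beta)\,\mathbb E[S_{\rm avg}(\pi)].$$

*In particular, DL with $\beta=1$ is 4-competitive.*

### B. Batch Jobs

Batches add two difficulties. A job with one task left costs as much per unit time as an untouched job. Also, the tasks sent to slow servers must come from few jobs, because each of those jobs is delayed.

Let $\kappa\ge1$ be a known integer with $k_i\ge\kappa$ for all $i$. The choice $\kappa=1$ is always valid. Put $\kappa_j=2^j\kappa$. Job $i$ is in **class** $j\ge0$ if $\kappa_j\le k_i<2\kappa_j$.

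Let $p=\lceil\sqrt\kappa\,\rceil$ and $\theta_l=F_l^{-1}(1-\frac1{2p})$. By (1) and Markov's inequality,

$$s_l\le2\theta_l\le4p\,s_l. \tag{2}$$

Number the servers so that $\theta_1\le\dots\le\theta_m$.

Each class $j$ divides the servers into consecutive **tiers** $1,2,\dots$. Let $T$ be the least number of the form $2^d$, $d\in\mathbb Z$, such that the servers not yet placed that satisfy $(j+2)\theta_l\le T$ have total rate at least $\kappa_j/T$. These servers form the next tier, and $T$ is its **scale**. Repeat until all servers are placed.

Let $r_l^j$ and $T_l^j$ be the index and scale of the class-$j$ tier containing $l$. Call $l$ **light** for class $j$ if $(j+2)\theta_l\le T_l^j/2$. A class-$j$ tier $G$ of scale $T$ has the following properties.

- **(T1)** $\mu(G)\,T\ge\kappa_j$.
- **(T2)** Its light servers have total rate below $2\kappa_j/T$.
- **(T3)** Every server $l$ of a later tier has $(j+2)\theta_l>T$. Hence the scales strictly increase.
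- **(T4)** $1\le\mu_lT\le8\kappa_j$ for every $l\in G$.

The first three follow from the construction. The lower bound in (T4) follows from (2). The upper bound follows from (T2) if $l$ is light, and otherwise from $T<2(j+2)\theta_l\le4(j+2)p\,s_l\le8\kappa_js_l$.

The **windows** of a tier of scale $T$ are the intervals $[gT,(g+1)T)$, $g\in\mathbb Z$. The **threshold** of server $l$ for class $j$ is

$$H_l^j=\sum_{l'<l}\mu_{l'}T_{l'}^j .$$

Let $N_j(t)$ be the number of class-$j$ jobs that have unassigned tasks. Let $W_j(t)$ be the number of unassigned tasks of classes $0,\dots,j$ together. A job with unassigned tasks is **fresh** if none of its tasks has started. Otherwise it is **held** by one tier of its class. A tier holds at most one job.

> **Algorithm 1: Persistent Backlog (PB).** Offer each tick of server $l$ to classes $j=0,1,\dots$ until one accepts. If none accepts, the server rests.
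>
> Write $r=r_l^j$. Class $j$ accepts if (A1) holds and, when $r\ge2$, (A2) and (A3) also hold:
>
> - **(A1)** $N_j\ge2r-1$.
> - **(A2)** $W_j\ge H_l^j$ throughout the previous window of tier $r$.
> - **(A3)** No job has been taken away from tier $r$ in its current window.
>
> If class $j$ accepts:
>
> 1. If tier $r$ holds no job, it obtains one. If some tier $r'$ that holds a job has $2r'-1>N_j$, tier $r$ takes that job away. Otherwise it takes a fresh job.
> 2. One task of the job held by tier $r$ starts on server $l$. The job is released if it has no unassigned task left.

Condition (A2) reserves slow servers for backlogs that are both large and lasting. Condition (A3) stops a slow tier from touching many jobs in quick succession.

In Step 1, (A1) forces $r'>r$, so jobs move only to earlier tiers. When a fresh job is needed, tier $r$ and all holding tiers have index at most $(N_j+1)/2$. So a fresh job exists, and after it is taken the held jobs outnumber the fresh ones by at most one. No other event increases this difference. Therefore, at all times,

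$$N_j\le 2W_j/\kappa_j+\mathbf 1\{N_j>0\}. \tag{3}$$

**Theorem 2.** *Let the service times be NBU, let $\kappa\le k_i\le k_{\max}$ for all $i$, and put $J=1+\lfloor\log_2(k_{\max}/\kappa)\rfloor$. There are absolute constants $c_1,c_2$ such that for all $\pi\in\Pi$,*

$$\mathbb E[D_{\rm avg}({\rm PB})]\le c_1\,\mathbb E[D_{\rm avg}(\pi)]+c_2\,J\,\mathbb E[S_{\rm avg}(\pi)]. \tag{4}$$

*In particular, PB is $O(J)$-competitive.*

The proof gives $c_1=124$ and $c_2<6\cdot10^5$; we have not optimized them. PB does not need to know $k_{\max}$. Where the bound of [1] has the mean service time of the slowest server, (4) has the service span under $\pi$. Servers that $\pi$ does not use have no effect on the right-hand side.

**Corollary 1.** *If the service times are NBU and all jobs have the same size $k$, then PB with $\kappa=k$ is $(c_1+c_2)$-competitive, for every $k$ and $m$.*

### C. The Role of the NBU Assumption

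**Theorem 3.** *For every integer $h\ge2$ there are two servers, each with mean service time 1 and one of them not NBU, on which no non-anticipative policy is better than $(h/32)$-competitive. This holds for single-task jobs and for randomized policies.*

*Proof.* See Appendix F. ∎

## IV. Proofs of the Main Results

The proofs of Theorems 1 and 2 have three steps.

1. **Sample-path orderings.** We compare each policy with an arbitrary queue that uses the same ticks but must keep its tasks for a minimum time.
2. **Coupling arguments.** We turn any $\pi\in\Pi$ into such a queue, and deduce a bound on the mean backlog of PB.
3. **From backlog to delay.** We bound the delay of PB by its backlog, and the cost of the minimum times by the service spans of $\pi$.

### A. Step 1: Sample-Path Orderings

**Definition 3.** Fix the ticks, a set of jobs, and **lags** $\delta_1,\dots,\delta_m\ge0$. In a **shadow queue**, each task of these jobs enters at its arrival time and leaves at a tick. No two tasks leave at the same tick, and a task that leaves at a tick of server $l$ has stayed longer than $\delta_l$.

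**Proposition 1.** *Let all jobs have one task. At every time, DL has no more waiting jobs than any shadow queue for these jobs with lags $\delta_l=\beta s_l$.*

*Proof.* Let $q_i$ and $\tilde q_i$ count the jobs of index at least $i$ that wait under DL and in the shadow queue. We show that every event preserves $q_i\le\tilde q_i$ for all $i$. Arrivals change both sides equally.

It remains to consider a tick of server $l$ at which job $h$ leaves the shadow queue, and an index $i\le h$. Let $e>h$ be the first index of a job that did not arrive at least $\beta s_l$ ago, with $e=n+1$ if there is none. If DL has a waiting job with index in $[i,e)$, it starts one of them, and both sides drop by one. Otherwise $q_i=q_e\le\tilde q_e\le\tilde q_i$ after the tick. ∎

PB need not stay below the shadow queue. However, it is not far above it whenever it passes up a tick. Define

$$\tau_l^j=\max_{h\le j}T_l^h,\qquad B_l^j=\sum_{l'<l}\mu_{l'}\tau_{l'}^j .$$

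The numbers $\tau_l^j$ are powers of two. They are nondecreasing in $l$ and $j$, and $\tau_l^j\ge s_l$.

**Proposition 2.** *Fix $j$. Let $\widetilde W$ be the number of tasks in a shadow queue for classes $0,\dots,j$ with lags $2\tau_l^j$. If classes $0,\dots,j$ of PB all refuse a tick of server $l$ at time $t$, then*

$$W_j(t)-\widetilde W(t)\le17B_l^j .$$

*Proof.* See Appendix A. ∎

### B. Step 2: Coupling Arguments

A **clock filtration** is generated by the ticks of independent clocks up to time $t$, together with auxiliary random variables that are independent of the clocks and known from the start.

**Lemma 1.** *Fix $\pi\in\Pi$, a clocked policy $P$, and lags $\delta_l$. Runs of $\pi$ and $P$, each with its correct law, and a shadow queue for all jobs can be constructed together so that:*

1. *The ticks of server $l$ used by $P$ and the shadow queue are those of a **base clock**, delayed by $\delta_l$. The base clocks are independent.*
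2. *A task of job $i$ that $\pi$ runs on server $l$ leaves the shadow queue at a tick of server $l$, no later than $C_i(\pi)+\delta_l$.*
3. *Both runs and the shadow queue are adapted to a clock filtration of the base clocks.*

*Proof.* See Appendix B. ∎

**Lemma 2.** *Let $\sigma$ be a stopping time of a clock filtration $(\mathcal F_t)$. On $\{\sigma<\infty\}$, let $e_1<e_2<\cdots$ be the ticks of clock $l$ after $\sigma$.*

*(a) Given $\mathcal F_\sigma$, the mean number of these ticks in $(\sigma,\sigma+T]$ is at most $1+\mu_lT$.*

*(b) There is $\Gamma\ge0$ with $\mathbb E[\Gamma\mid\mathcal F_\sigma]\le s_l/2$ such that $e_g\le\sigma+2gs_l+\Gamma$ for all $g$.*

*Proof.* Given $\mathcal F_\sigma$, the time $e_1-\sigma$ is a residual life, so it is stochastically smaller than $X_l$. The later gaps are independent copies of $X_l$.

For (a), let a renewal process started at $0$ have $M$ renewals in $(0,T]$. Its mean overshoot at $T$ is at most $s_l$, so Wald's identity gives $s_l(\mathbb E[M]+1)\le T+s_l$. Add one for $e_1$.

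For (b), we use Kingman's bound [13]: a random walk from $0$ with i.i.d. steps of mean $-a<0$ and variance $v$ has expected supremum at most $v/(2a)$. Apply it to steps distributed as $X_l-2s_l$, whose variance is at most $s_l^2$ by (1). ∎

Let $\mathcal J_j$ be the set of jobs of class $j$, and $\mathcal J_{\le j}$ the set of jobs of classes $0,\dots,j$. For a given $\pi$, let $\Phi_i^j$ be the sum of $\tau_l^j$ over the tasks of job $i$, where $l$ is the server on which $\pi$ runs the task.

**Proposition 3.** *For every $j$ and $\pi\in\Pi$, the backlog of PB satisfies*

$$\mathbb E\int W_j\,dt\le\sum_{i\in\mathcal J_{\le j}}\Big(k_i\,\mathbb E[D_i(\pi)]+43\,\mathbb E[\Phi_i^j]\Big).$$

*Proof.* See Appendix C. ∎

### C. Step 3: From Backlog to Delay

**Proposition 4.** *For every $j$,*

$$\kappa_j\sum_{i\in\mathcal J_j}\mathbb E[D_i({\rm PB})]\le31\,\mathbb E\int W_j\,dt+6\,T_1^j\sum_{i\in\mathcal J_{\le j}}k_i .$$

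*Proof.* See Appendix D. ∎

**Lemma 3.** *For every $j$, every job $i$, and every $\pi\in\Pi$,*

$$\mathbb E[\Phi_i^j]\le\big(48(j+2)k_i+16\kappa_j\big)\,\mathbb E[S_i(\pi)].$$

*Proof.* See Appendix E. ∎

*Proof of Theorem 1.* Apply Lemma 1 to DL with lags $\beta s_l$. Let $l(i)$ be the server that $\pi$ uses for job $i$, so that $\mathbb E[s_{l(i)}]=\mathbb E[S_i(\pi)]$. By Proposition 1, the total waiting time under DL is at most $\sum_i(D_i(\pi)+\beta s_{l(i)})$.

A job that DL starts on server $l$ has waited at least $\beta s_l$ and has mean service time $s_l$. So the mean total delay of DL is at most $1+1/\beta$ times its mean total waiting time. Combine the two bounds and divide by $n$. ∎

*Proof of Theorem 2.* Since $k_iT_1^j\le\Phi_i^j$, Propositions 3 and 4 give

$$\sum_{i\in\mathcal J_j}\mathbb E[D_i({\rm PB})]\le\frac1{\kappa_j}\sum_{i\in\mathcal J_{\le j}}\Big(31k_i\,\mathbb E[D_i(\pi)]+1339\,\mathbb E[\Phi_i^j]\Big).$$

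Sum over $j=0,\dots,J-1$. Job $i$ appears on the right only when $j$ is at least its own class, and over these $j$ we have $\sum_jk_i/\kappa_j\le4$. As $j+2\le2J$, Lemma 3 gives

$$\sum_j\mathbb E[\Phi_i^j]/\kappa_j\le(384J+16J)\,\mathbb E[S_i(\pi)].$$

This proves (4) with $c_1=124$ and $c_2=1339\cdot400$. The competitive ratio and Corollary 1 follow from $S_i\le D_i$. ∎

## V. Conclusions

With known NBU service time distributions, the mean average delay on heterogeneous servers can be kept online within a factor of the optimum that does not depend on the servers or the arrival times. The factor is 4 for single-task jobs, constant for batches of equal size, and logarithmic in the range of batch sizes in general. Theorem 3 shows that some restriction on the distributions is needed.

We do not know whether the logarithm in Theorem 2 is necessary. The logarithmic lower bound of [9] is for jobs that cannot be parallelized and does not apply here. The best constant for single-task jobs is also open, and the constants for batches are far from practical.

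## Appendix A: Proof of Proposition 2

We first bound the number of tiers of the smaller classes.

**Lemma 4.** *For all $j$ and $l$, $\ \sum_{h\le j}\kappa_h(r_l^h-1)\le4H_l^j$.*

*Proof.* Let $r=r_l^j$. Let $G_1,\dots,G_r$ be the first $r$ class-$j$ tiers intersected with $\{1,\dots,l-1\}$, and let $T_1,\dots,T_r$ be their scales. Put $x_g=\mu(G_g)T_g$. Then $H_l^j=\sum_gx_g$, and $x_g\ge\kappa_j$ for $g<r$.

The sum in the lemma counts, with weight $\kappa_h$, the class-$h$ tiers that lie entirely before $l$. For each $h$, at most $r-1$ of them contain the last server of one of $G_1,\dots,G_{r-1}$. Over all $h\le j$, these have total weight at most $2(r-1)\kappa_j\le2H_l^j$.

Any other such tier lies inside some $G_g$, and the server after it is also in the $g$-th class-$j$ tier. Its scale $T'$ therefore satisfies $T'<T_g$ by (T3), and $T'\ge\kappa_h/\mu(G_g)$ by (T1). Thus $T'=2^{-d}T_g$ with $d\ge1$ and $\kappa_h\le2^{-d}x_g$.

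For fixed $g$ and $d$, each class has at most one such tier, so their total weight is at most $2\cdot2^{-d}x_g$. Summing over $d$ and $g$ gives at most $2H_l^j$. ∎

*Proof of Proposition 2.* For $h\le j$ define

$$\rho_l^h(t)=\big(\lfloor t/\tau_l^h\rfloor-1\big)\tau_l^h,\qquad Q_l^h=B_l^j+4\sum_{h'\le h}\kappa_{h'}(r_l^{h'}-1).$$

We have $\rho_l^h(t)>t-2\tau_l^h$. The function $\rho_l^h(t)$ is nondecreasing in $t$. It is nonincreasing in $l$ and $h$, because the $\tau_l^h$ are powers of two. Also, $Q_l^h$ is nondecreasing in $l$, and $Q_l^h\ge H_l^h$.

Let $\widetilde W_h(t;u)$ count the shadow tasks of classes $0,\dots,h$ that are present at time $t$ and arrived after time $u$. We claim that if classes $0,\dots,h$ all refuse a tick of server $l$ at time $t$, then

$$W_h(t)\le Q_l^h+\widetilde W_h\big(t;\rho_l^h(t)\big). \tag{5}$$

Lemma 4 gives $Q_l^j\le17B_l^j$, so the case $h=j$ proves the proposition.

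We prove (5) by induction on $h$ and, for fixed $h$, on $l$. When $h=0$, appeals to the claim for $h-1$ are replaced by $W_{-1}=0$. Put

$$r=r_l^h,\qquad u=\rho_l^h(t),\qquad f(v)=W_h(v)-\widetilde W_h(v;u).$$

We first find $t_1\in[u,t]$ with $f(t_1)\le Q_l^h$. There are three possible reasons for the refusal by class $h$.

*Case 1: (A1) fails.* Then class $h$ has at most $2(r-1)$ jobs with unassigned tasks, and so at most $4\kappa_h(r-1)$ such tasks. Add this to (5) for $h-1$, and use $\rho_l^{h-1}(t)\ge u$. This shows that $t_1=t$ works.

*Case 2: (A2) fails.* Then $W_h(t_1)<H_l^h\le Q_l^h$ for some $t_1$ in the previous window of tier $r$. That window begins no earlier than $u$.

*Case 3: (A3) fails.* Then a job was taken away from tier $r$ at a time $t_1$ in its current window, at a tick of some server $l_1<l$. Classes $0,\dots,h-1$ refused that tick, and $N_h\le2(r-1)$ at that moment. Moreover, $\rho_{l_1}^{h-1}(t_1)\ge\rho_l^h(t_1)=u$. The argument of Case 1, applied to that tick, gives $f(t_1)\le Q_l^h$.

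Now follow $f$ on $(t_1,t]$. Arrivals leave it unchanged. It can increase only at a tick that classes $0,\dots,h$ refuse and that removes a shadow task with arrival time $a>u$. Let this be a tick of server $l'$ at time $v\le t$. By the definition of the lags,

$$u<a<v-2\tau_{l'}^j<\rho_{l'}^h(v).$$

Since $u=\rho_l^h(t)$, monotonicity forces $l'<l$. Then (5) for $l'$ gives $f(v)\le Q_{l'}^h\le Q_l^h$. So $f$ is at most $Q_l^h$ at $t_1$ and after every increase. Hence $f(t)\le Q_l^h$, which is (5). ∎

## Appendix B: Proof of Lemma 1

Take independent base clocks. Independently of them, take the random seed of $\pi$ and i.i.d. uniform variables $U_1,U_2,\dots$ on $(0,1)$.

Number the tasks in the order in which $\pi$ starts them. Suppose that task $g$ starts at time $\sigma_g$ on server $l$. Let $u$ be the time since the last base tick of $l$ at or before $\sigma_g$. Let $Z>0$ be the time until the next one, and **match** the task to that next tick. Let $G$ be the distribution function of $X_l-u$ given $X_l>u$. Give the task the service time

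$$Y_g=F_l^{-1}(U),\qquad\text{where } U=G(Z-)+U_g\,[G(Z)-G(Z-)].$$

We show by induction that $Y_g\ge Z$ almost surely, and that $Y_g$ has law $F_l$ given the seed and $Y_1,\dots,Y_{g-1}$.

First reveal the seed and all clocks up to time $0$. Then, for each task in turn, reveal its uniform variable and the clock of its server up to the matched tick. What is revealed before step $g$ determines $Y_1,\dots,Y_{g-1}$, and hence $\sigma_g$ and $l$. It includes no part of clock $l$ after $\sigma_g$, because the previous task on $l$ ended no earlier than its matched tick.

Each clock is read forward and stopped by a rule that uses only revealed information. By independence, the unread parts keep their conditional renewal laws. So, given the revealed information and $u$, the variable $Z$ has distribution function $G$. It follows that $U$ is conditionally uniform and $G^{-1}(U)=Z$ almost surely. Thus $Y_g$ has law $F_l$. The NBU property says that $G\ge F_l$, so $Y_g\ge Z$. This completes the induction, and the run of $\pi$ has the correct law.

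Run $P$ on the base clocks delayed by $\delta_l$. By stationarity, this run also has the correct law. Let each task leave the shadow queue at the delayed copy of its matched tick. The matched tick comes after the task starts under $\pi$ and no later than it ends. So distinct tasks have distinct ticks, each task stays longer than $\delta_l$, and item 2 holds.

Finally, $Y_g$ is determined at the matched tick, and hence by the time the task ends. Since $\pi$ is causal, its history up to time $t$ is determined by the base ticks up to $t$ and the auxiliary variables. The same is true of $P$ and the shadow queue, because $\delta_l\ge0$. This proves item 3. ∎

## Appendix C: Proof of Proposition 3

Drop the superscript $j$ and put $\Phi=\sum_{i\in\mathcal J_{\le j}}\Phi_i^j$. Apply Lemma 1 to PB with lags $2\tau_l$, and keep only classes $0,\dots,j$ in the shadow queue. Then

$$\int\widetilde W\,dt\le\sum_{i\in\mathcal J_{\le j}}k_iD_i(\pi)+2\Phi .$$

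With $\Delta=W_j-\widetilde W$, it remains to prove that $\mathbb E\int\Delta^+dt\le41\,\mathbb E[\Phi]$.

Give weight $\tau_l$ to a shadow task that leaves at a tick of server $l$. These weights sum to $\Phi$. The process $\Delta$ starts and ends at $0$, and arrivals do not change it. At a tick it changes by at most one. It rises only when classes $0,\dots,j$ refuse a tick that removes a shadow task.

*Excursions.* For an integer $x\ge1$, an **$x$-excursion** is a maximal interval on which $\Delta\ge x$. The integral of $\Delta^+$ is the total length of all excursions. Let $\ell(x)$ be the last server $l$ with $17B_l<x$. It exists because $B_1=0$.

By Proposition 2, an $x$-excursion begins at a tick of a server $l'$ with $x\le17B_{l'}$. Hence $l'>\ell(x)$, and the shadow task that leaves at this tick has weight at least $\tau_{\ell(x)}$. Distinct excursions begin at distinct ticks, so

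$$\sum_{\text{excursions}}\tau_{\ell(x)}\le\Phi. \tag{6}$$

*High ticks.* Call a tick of server $l$ **high** if $\Delta>17B_l$ just before it. By Proposition 2, one of the classes $0,\dots,j$ accepts it. If it also removes a shadow task, charge it to that task, which begins no excursion. Otherwise it ends an $x$-excursion with $l\le\ell(x)$, and we charge it to the task that began that excursion. Each task is charged at most once, and its weight is at least $\tau_l$. Therefore

$$\sum_{\text{high ticks}}\tau_l\le\Phi. \tag{7}$$

*Lengths.* Consider an $x$-excursion $[\sigma,\sigma')$ and put $l=\ell(x)$. Let $M$ be the number of delayed ticks of server $l$ in $(\sigma,\sigma')$. All of them are high. If $e_1<e_2<\cdots$ are the base ticks of $l$ after $\sigma$, then $\sigma'\le e_{M+1}+2\tau_l$.

By item 3 of Lemma 1, the successive starting times of excursions are stopping times for the base clocks, and $x$ is known at the start. Lemma 2(b) gives

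$$\sigma'-\sigma\le2s_lM+(2\tau_l+2s_l+\Gamma).$$

The term in parentheses has conditional mean at most $4.5\tau_l$. By (6), these terms contribute at most $4.5\,\mathbb E[\Phi]$ in total.

Among the levels $x$ that occur, at most $17\mu_l\tau_l+1\le18\mu_l\tau_l$ have $\ell(x)=l$. So a high tick of server $l$ is counted in $M$ for at most that many excursions. By (7), the terms $2s_lM$ sum to at most $36\Phi$. Hence $\mathbb E\int\Delta^+dt\le40.5\,\mathbb E[\Phi]$. ∎

## Appendix D: Proof of Proposition 4

Let $n_j=|\mathcal J_j|$ and $A=\sum_{i\in\mathcal J_{\le j}}k_i$, so that $n_j\le A/\kappa_j$. All tiers below are those of class $j$. We split each delay as $D_i=(V_i-a_i)+(C_i-V_i)$.

*Time until the last task starts.* Let $L$ be the total time during which $N_j>0$. By (3),

$$\sum_{i\in\mathcal J_j}(V_i-a_i)=\int N_j\,dt\le\frac2{\kappa_j}\int W_j\,dt+L. \tag{8}$$

Let $G$ be the first tier. While $N_j>0$, every tick of a server $l\in G$ starts a task of class at most $j$. Let $M_l$ count these ticks, so that $\sum_{l\in G}M_l\le A$.

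Each maximal interval with $N_j>0$ begins at a class-$j$ arrival. Applying Lemma 2(b) at these arrival times gives $\mu_l\mathbb E[L]\le2\mathbb E[M_l]+2.5n_j$. Sum over $l\in G$, and use (T1) and the bound $|G|\le\mu(G)T_1^j$ from (T4):

$$\mathbb E[L]\le\frac{2A+2.5n_j|G|}{\mu(G)}\le\frac{4.5\,T_1^jA}{\kappa_j}. \tag{9}$$

*Time after the last task starts.* Let $R_i$ be the scale of the tier that takes job $i$ when it is fresh. This is known before any service time of the job is drawn. Jobs move only to earlier tiers, so every task of job $i$ runs on a server with $s_l\le(j+2)\theta_l\le R_i$.

By (1) and the NBU property, the service time $Y$ of such a task satisfies, given the history at its start,

$$\mathbb E[(Y-R_i)^+]\le s_l\bar F_l(\theta_l)^{j+2}\le R_i(2p)^{-(j+2)}\le\frac{R_i}{4\kappa_j}.$$

The job has fewer than $2\kappa_j$ tasks, and $C_i-V_i\le R_i+\sum_{\text{tasks}}(Y-R_i)^+$. Hence

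$$\mathbb E[C_i-V_i]\le1.5\,\mathbb E[R_i]. \tag{10}$$

*The sum of the $R_i$.* Jobs taken fresh by the first tier contribute at most $T_1^jA/\kappa_j$.

Fix a tier $r\ge2$ of scale $T$ and one of its windows. Call a server of the tier **enabled** if (A2) holds for it in this window. This is decided by the start of the window.

Suppose that the tier takes a fresh job, and later in the same window takes another. By (A3), the first job was not taken away. So all its tasks, at least $\kappa_j$ of them, started on enabled servers of this tier within the window. The number of fresh jobs taken in the window is therefore at most

$$\mathbf 1\{\text{some server is enabled}\}+\frac{\text{number of ticks of enabled servers in the window}}{\kappa_j}.$$

By Lemma 2(a) and (T4), an enabled server $l$ has at most $2\mu_lT$ ticks in the window in conditional mean. Also, if $l$ is enabled, then $W_j\ge H_l^j\ge(r-1)\kappa_j$ throughout the previous window, which has length $T$.

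Multiply by $T$ and sum over all windows and all tiers $r\ge2$. The mean contribution of these tiers to $\sum_iR_i$ is at most

$$\mathbb E\int\Big[\sum_{r\ge2}\mathbf 1\{W_j\ge(r-1)\kappa_j\}+\frac2{\kappa_j}\sum_{l\notin G}\mu_lT_l^j\,\mathbf 1\{W_j\ge H_l^j\}\Big]dt .$$

The first sum is at most $W_j/\kappa_j$. If the second sum is nonzero, let $l$ be the last server contributing to it. Then $W_j\ge H_l^j\ge\kappa_j$, and by (T4) the sum is at most $H_l^j+8\kappa_j\le9W_j$. Thus

$$\kappa_j\sum_{i\in\mathcal J_j}\mathbb E[R_i]\le19\,\mathbb E\int W_j\,dt+T_1^jA. \tag{11}$$

Combining (8)–(11) gives the coefficients $2+1.5\cdot19\le31$ and $4.5+1.5=6$. ∎

## Appendix E: Proof of Lemma 3

Consider job $i$ under $\pi$, and write $S=S_i(\pi)$. List its tasks by decreasing server index. Let $\vartheta_1\ge\vartheta_2\ge\cdots$ be the corresponding values of $\theta_l$. Since $p\le\kappa\le k_i$, we can define $\bar\vartheta=(\vartheta_1+\dots+\vartheta_p)/p$.

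*Step 1: $\mathbb E[\bar\vartheta]\le4\,\mathbb E[S]$.* Generate each service time as $F_l^{-1}(U)$ with a new uniform variable $U$. Mark the task if $U>1-q$, where $q=1/(2p)$. A marked task on server $l$ lasts at least $\theta_l$.

Fix $x>0$, and let $\nu(x)$ be the number of tasks of the job with $\theta_l\ge x$. Consider the first $\min\{\nu(x),p\}$ of these tasks in order of starting. For $g\le p$, let $E_g$ be the event that the $g$-th of them exists and is the last marked one among them.

Each task is marked with probability $q$ given all earlier draws. Hence

$$\Pr(E_g)\ge q(1-q)^p\Pr(\nu(x)\ge g)\ge\frac{1}{4p}\Pr(\nu(x)\ge g).$$

The events $E_g$ are disjoint, and each implies $S\ge x$. So $\Pr(S\ge x)\ge\mathbb E[\min\{\nu(x),p\}]/(4p)$. Integrate over $x$, using $\int_0^\infty\min\{\nu(x),p\}\,dx=p\bar\vartheta$.

*Step 2: Weighting by the service time.* For a task with service time $Y$ on server $l$, put $\xi=\min\{\mu_lY,1\}$. Since $\min\{y,1\}\ge y-y^2/4$, (1) shows that $\xi$ has conditional mean at least $1/2$ when the task starts. Therefore

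$$\mathbb E[\Phi_i^j]\le2\,\mathbb E\sum_{\text{tasks}}\tau_l^j\,\xi. \tag{12}$$

*Step 3: A sample-path bound.* For each class $h\le j$, call a class-$h$ tier **special** if it contains the server of the first or the $p$-th task in our list. For each task, choose $h\le j$ with $\tau_l^j=T_l^h$.

First consider tasks whose server is light for class $h$ and lies in a special class-$h$ tier. The job occupies each server for at most $S$ time units, and $\xi\le\mu_lY$. By (T2), each special class-$h$ tier contributes at most $2\kappa_hS$ to the sum in (12). These tasks therefore contribute at most $\sum_{h\le j}4\kappa_hS\le8\kappa_jS$.

For every other task, one of two cases applies.

- Its server is not light for class $h$. Then $\tau_l^j<2(j+2)\theta_l$.
- Its class-$h$ tier is not special. Then this tier precedes that of the first listed task, so $\tau_l^j<(j+2)\vartheta_1$ by (T3). If the task is not among the first $p-1$, its tier also precedes that of the $p$-th task, so $\tau_l^j<(j+2)\vartheta_p$.

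We have $\vartheta_1\le p\bar\vartheta$, $\vartheta_p\le\bar\vartheta$, and $p(p-1)\le2\kappa\le2k_i$. As $\xi\le1$, these tasks contribute at most

$$2(j+2)\big(p(p-1)+k_i\big)\bar\vartheta\le6(j+2)k_i\bar\vartheta .$$

Substituting both contributions into (12) and using Step 1 proves the lemma. ∎

## Appendix F: Proof of Theorem 3

Server 1 always takes one time unit. Server 2 takes time $h^6$ with probability $h^{-6}$, which we call a **stall**, and otherwise takes time $0$.

In instance $\mathcal I_1$, a burst of $h$ jobs arrives at each of the times $0,h,\dots,h^5-h$, for $h^5$ jobs in all. Instance $\mathcal I_2$ adds $h^4$ jobs at time $h^5$. We compare mean total delays.

On $\mathcal I_1$, use server 2 until it stalls, and use server 1 afterwards. A stall has probability at most $1/h$, and the total delay is then at most $2h^6$. So the optimum is at most $2h^5$.

On $\mathcal I_2$, serve the first $h^5$ jobs on server 1, at cost at most $h^6$. For the last burst, use server 2 until it stalls and then server 1. So the optimum is at most $h^6+h^{-2}(h^6+h^8)\le3h^6$.

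A non-anticipative policy behaves in the same way on both instances before time $h^5$. Let $y$ be the mean number of jobs that it starts on server 2 before then.

*Case 1: $y\le h^5/2$.* Consider $\mathcal I_1$. A job started on server 2 at time $h^5$ or later has delay at least $h$. Server 1 can give delay at most $h/4$ to at most $h/4$ jobs of each burst. So, in the mean, at least $h^5/4$ jobs have delay above $h/4$. The mean total delay is at least $h^6/16$, and the ratio is at least $h/32$.

*Case 2: $y>h^5/2$.* At most one stall can begin before time $h^5$, so one begins with probability $y/h^6>1/(2h)$. Server 2 is then blocked at least until time $h^6\ge h^5+h^4$. In $\mathcal I_2$, the $g$-th job of the last burst to finish then has delay at least $g$, and these delays sum to at least $h^8/2$. The mean total delay is at least $h^7/4$, and the ratio is at least $h/12$. ∎
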